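\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\title{One Clustering Objective for Complex and Non-Complex Topology
based on Log-Sobolev Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether one discriminative objective can identify both overlapping blobs and clusters of arbitrary topology.
We study, at the population level, the mutual information between a point and its label minus $\lambda/2$ times a Fisher-information penalty. This is the isotropic small-radius form of the objective that underlies IMSAT and MIST.
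For every distribution with finite variance and finite Fisher information, we prove that its optimum, with a continuum of labels allowed, decomposes the distribution into components with log-Sobolev constant at most $\lambda$.
The optimal value equals the least information needed for such a decomposition, up to a factor of two in the value and in $\lambda$.
For separated clusters of any shapes and masses, the maximizers recover the true partition once $\lambda$ exceeds the log-Sobolev constants of the clusters, and this threshold is sharp.
For a finite Gaussian mixture with common covariance $\lambda I$, they recover the Bayes posterior, however strongly the components overlap.
The decomposition also answers a question of Eldan, Lehec and Shenfeld: in every dimension, a distribution with Gaussian log-Sobolev deficit $\delta$ is within squared Wasserstein distance $288\delta$ of a discrete mixture of standard Gaussians whose weights have entropy at most $18\delta$.
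\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background}
Many clustering methods train a classifier without labels by maximizing the MI (Mutual Information) between a data point $X$ and its predicted label $Y$ \citep{bridle,gomes}.
MI alone ignores geometry, since every balanced deterministic partition maximizes it \citep{versteeg,ohl}.
IMSAT \citep{hu} therefore penalizes changes of the prediction under small perturbations of the input.
MIST \citep{zhang} further adds a symmetric InfoNCE term, whose positive pairs are Euclidean or geodesic neighbors in a K-NN (K-Nearest Neighbor) graph.

\subsection{Our Scenario}
We work in the non-domain-specific scenario of \citet{zhang}: the data are vectors in $\R^d$, and no hand-designed augmentation is available.
For a map $g$ from $\R^d$ to a probability simplex, we study
\begin{equation}
\label{eq:objective}
F_\lambda(g)=I(X;Y)-\frac{\lambda}{2}\,\E\sum_y\frac{|\nabla g_y(X)|^2}{g_y(X)},\qquad Y\sim g(X).
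\end{equation}
The only hyper-parameter is $\lambda>0$, which has the unit of a variance.
Section~\ref{sec:prelim} relates Eq.~\eqref{eq:objective} to the losses of MIST.
Our theorems describe maximizers and near-maximizers of this population objective. They do not bound sample size or training time.

\subsection{Motivation and Goal}
\citet{zhang} sought an objective that serves two kinds of datasets: those of \emph{non-complex topology}, such as blobs, and those of \emph{complex topology}, such as concentric rings.
They distinguish the two by the empirical accuracy of K-means, and their evidence that MIST serves both is experimental.
Their theorems bound an estimation error and a supervised surrogate loss, but do not say which clustering is optimal.

The two kinds of data make different demands.
For overlapping blobs, the correct output is a soft posterior that depends on the shapes and masses of the clusters.
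For separated rings, it is a hard partition that must be found regardless of shapes and masses.
Our goal is to show that one objective meets both demands exactly, and to determine what it computes on data of neither kind.

\subsection{Contributions}
We call a distribution \emph{$\lambda$-connected} if it satisfies the LSI (Log-Sobolev Inequality) with constant $\lambda$.
This condition rules out bottlenecks and allows holes: Gaussians, circles and tori all satisfy it for a suitable $\lambda$.
We prove the following.
\begin{enumerate}
\item[1)] \emph{General data} (Theorem~\ref{thm:decomp}).
For any distribution with finite variance and Fisher information, the objective has a maximizer when a continuum of labels is allowed, and its clusters are $\lambda$-connected.
The optimal value lies between $N_{2\lambda}/2$ and $N_\lambda$, where $N_\lambda$ is the least MI of a decomposition into $\lambda$-connected clusters.

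\item[2)] \emph{Complex topology} (Theorem~\ref{thm:complex}).
Separated $\lambda_0$-connected clusters are recovered exactly for every $\lambda>\lambda_0$.
For overlapping clusters with a smooth posterior, we give an error bound whose constants do not depend on the dimension, the number of clusters or their masses.

\item[3)] \emph{Stability of the Gaussian LSI} (Theorem~\ref{thm:stability}).
A distribution with deficit $\delta$ is $O(\delta)$-close, in relative entropy and in squared Wasserstein distance, to a discrete Gaussian mixture whose weights have entropy $O(\delta)$.
The constants are absolute. This answers a question of \citet{els}.

\item[4)] \emph{Non-complex topology} (Theorem~\ref{thm:gauss}).
For finite Gaussian mixtures with common covariance $\lambda I$, the maximizer is the Bayes posterior, up to renaming and duplicating labels. No separation is needed.
Near-maximizers obey a dimension-free bound that is linear in the optimization error.
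\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:main} states the results.
Section~\ref{sec:cases} applies them to noisy rings and to K-NN transformations.
The known facts that we use are listed in Appendix~\ref{app:known}, and Appendix~\ref{app:proofs} contains the proofs.

\section{Related Works}
\label{sec:related}

\subsection{Guarantees for Discriminative Clustering}
The penalty in Eq.~\eqref{eq:objective} is the information regularizer that \citet{corduneanu} introduced for semi-supervised learning.
The guarantee closest to Theorem~\ref{thm:complex} is that of \citet{wei}. They show that consistency regularization recovers expanding, nearly separated classes, given the number of classes and a constraint on the predicted class masses.
\citet{haochen} and \citet{parulekar} analyze contrastive representations that are followed by a supervised head.
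\citet{strouse} relate the decision boundaries of information-bottleneck clustering to those of Gaussian mixtures.
We know of no earlier proof that one discriminative objective is exact both for overlapping Gaussians and for separated clusters of arbitrary shape.

\subsection{Decompositions into Well-Connected Parts}
Graphs can be split into expanders by repeated sparse cuts \citep{kvv}.
High-dimensional measures can be written, at a controlled cost in entropy, as mixtures of concentrated measures \citep{austin} or of measures with small covariance \citep{eldan}.
Our argument uses the convex-envelope method of information theory \citep{ww}.
Its closest precedent is due to \citet{agkn}: on a finite alphabet, a distribution satisfies a strong data processing inequality exactly when a difference of two entropies touches its convex envelope there.
Theorem~\ref{thm:decomp}~2) carries that idea over to the log-Sobolev deficit on $\R^d$.
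We then combine it with a bound on the information carried by the decomposition.

\subsection{Stability of the Gaussian Log-Sobolev Inequality}
The deficit $\delta$ in the Gaussian LSI vanishes only at translates of the standard Gaussian $\gamma$ \citep{carlen}.
\citet{fil} bound the relative entropy to a translate by a multiple of $\delta$, assuming a Poincar\'e inequality.
\citet{deffl} prove an unconditional dimension-free bound for the $L^2$ distance between square roots of densities.
For the Wasserstein distance $W_2$, \citet{els} show that closeness to a single Gaussian fails, and that some Gaussian mixture satisfies $W_2^3=O(\sqrt d\,\delta)$.
They ask whether every $\mu$ admits a discrete measure $p$ whose Shannon entropy and whose error $W_2^2(\mu,p*\gamma)$ are both at most a universal constant times $\delta$.
To our knowledge this question has remained open.

\section{The Objective and its Theoretical Analysis}
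\label{sec:main}

\subsection{Notations}
Logarithms are natural.
We write $H$ for Shannon entropy, $h$ for differential entropy, $\KL$ for relative entropy, and
$\Ent_\nu(f)=\int f\log f\,d\nu-(\int f\,d\nu)\log\int f\,d\nu$.
If $\nu$ has density $\varphi^2$ with $0\le\varphi\in H^1(\R^d)$, its Fisher information is $J(\nu)=4\int|\nabla\varphi|^2dx$. Otherwise $J(\nu)=\infty$.
Let $\cP$ be the set of probability measures with finite second moment and finite Fisher information.
Any distribution with finite second moment enters $\cP$ after arbitrarily small Gaussian noise is added.
Let $C^1_b$ be the set of bounded $C^1$ functions on $\R^d$ with bounded gradient.

\begin{dfn}[Encoder and objective]
\label{def:encoder}
An encoder with $M$ labels is a map $g=(u_1^2,\dots,u_M^2)$, where $u_y\in C_b^1$ and $\sum_yu_y^2=1$.
For a probability measure $\nu$, let
\[
I_\nu(g)=\sum_y\Ent_\nu(g_y),\quad
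S_\nu(g)=4\sum_y\int|\nabla u_y|^2d\nu,\quad
F_{\lambda,\nu}(g)=I_\nu(g)-\frac\lambda2S_\nu(g).
\]
Let $V_\lambda(\nu)$ be the supremum of $F_{\lambda,\nu}(g)$ over all $M$ and all encoders.
\end{dfn}

If $X\sim\nu$ and $Y\sim g(X)$, then $I_\nu(g)=I(X;Y)$, so this is Eq.~\eqref{eq:objective}.
A softmax network is an encoder when its logits are $C^1$ with bounded gradients.
The data distribution is denoted by $\mu$, and we omit the subscript $\nu$ when $\nu=\mu$.
The learned clusters are $\mu_y=\law(X\mid Y=y)$, with masses $P_y=\Prob(Y=y)$. Labels of mass zero are ignored.

\begin{dfn}[$\lambda$-connected distribution]
A probability measure $\nu$ is $\lambda$-connected if
$\Ent_\nu(u^2)\le2\lambda\int|\nabla u|^2d\nu$ for all $u\in C_b^1$.
The infimum of such $\lambda$ is its log-Sobolev constant.
\end{dfn}

\begin{dfn}[Decomposition]
A decomposition of $\mu$ is a probability measure $\pi$ on the space of probability measures on $\R^d$, equipped with the weak topology, such that $\int\nu\,d\pi(\nu)=\mu$.
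Its information is $I(\pi)=\int\KL(\nu\|\mu)\,d\pi(\nu)$. We set
\[
N_\lambda(\mu)=\inf\{I(\pi):\ \pi\text{-almost every }\nu\text{ is }\lambda\text{-connected}\}.
\]
For $\mu\in\cP$, let $S(\pi)=\int J\,d\pi-J(\mu)\ge0$.
Let $F_\lambda(\pi)=I(\pi)-\frac\lambda2S(\pi)$ if $S(\pi)<\infty$, and $F_\lambda(\pi)=-\infty$ otherwise.
\end{dfn}

A decomposition is a soft clustering that may have infinitely many labels, and $I(\pi)$ is the MI between a point and its label.
A mixture of $C$ components that are $\lambda$-connected has $N_\lambda\le\log C$.
Thus $N_\lambda$ plays the role of the logarithm of the number of clusters at scale $\lambda$.

\subsection{Preliminary}
\label{sec:prelim}
We first explain where the penalty comes from.
Let $g$ be a softmax whose logits have bounded derivatives of orders one to three. Taylor expansion gives
\[
\KL\big(g(x)\,\|\,g(x+r)\big)=\tfrac12r^\top G(x)r+O(|r|^3),\qquad
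G=\sum_y\frac{\nabla g_y\nabla g_y^\top}{g_y}.
\]
Since $S(g)=\E\operatorname{tr}G(X)$, the consistency loss under $r\sim\cN(0,tI)$ equals $\frac t2S(g)+O(t^{3/2})$.
So Eq.~\eqref{eq:objective} is the small-radius limit of IMSAT with isotropic perturbations and equal weights on its two entropy terms.
With two labels, $G$ has rank at most one, and the adversarial loss with a fixed small radius has the same limit.
The objective does not contain the symmetric InfoNCE term of MIST.

Our analysis rests on the \emph{log-Sobolev deficit}
\begin{equation}
\label{eq:deficit}
\delta_\lambda(\nu)=h(\nu)+\frac\lambda2J(\nu)-\frac d2\log(2\pi e^2\lambda),
\end{equation}
which is set to $\infty$ when $J(\nu)=\infty$.
The Gaussian LSI says that $\delta_\lambda\ge0$, and $\delta_\lambda$ vanishes at every $\cN(a,\lambda I)$.

\begin{prop}
\label{prop:identity}
Let $\mu\in\cP$. Every decomposition $\pi$ and every encoder $g$ satisfy
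\begin{equation}
\label{eq:identity}
F_\lambda(\pi)=\delta_\lambda(\mu)-\int\delta_\lambda\,d\pi,\qquad
F_\lambda(g)=\delta_\lambda(\mu)-\sum_yP_y\,\delta_\lambda(\mu_y).
\end{equation}
Moreover, each $\mu_y$ belongs to $\cP$.
\end{prop}

Appendix~\ref{app:identity} contains the proof.
Maximizing the objective therefore minimizes the average deficit of the clusters, although evaluating it requires no density estimate.

\subsection{Theoretical Analysis}

\subsubsection{Log-Sobolev Decomposition of a General Distribution}

\begin{thm}
\label{thm:decomp}
Let $\mu\in\cP$ and $\lambda>0$.
\begin{enumerate}
\item[1)] $F_\lambda$ attains its maximum over the decompositions of $\mu$, and this maximum equals $V_\lambda(\mu)$.
\item[2)] Every measure in the support of a maximizing decomposition is $\lambda$-connected.
\item[3)] For every $\lambda'>\lambda$,
\[
\Big(1-\frac{\lambda}{\lambda'}\Big)N_{\lambda'}(\mu)\le V_\lambda(\mu)\le N_\lambda(\mu).
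\]
\item[4)] If an encoder satisfies $F_\lambda(g)\ge V_\lambda(\mu)-\varepsilon$, then $\sum_yP_y\,N_{2\lambda}(\mu_y)\le2\varepsilon$.
\end{enumerate}
\end{thm}

Appendix~\ref{app:decomp} contains the proof.
No cluster structure is assumed.
Part 2) says that an optimal cluster has no bottleneck at scale $\lambda$.
Part 3) is a min--max relation between the best value that an encoder can reach and the most economical description of the data by connected clusters.
Part 4) says that an $\varepsilon$-optimal encoder is at most $2\varepsilon$ nats short of a description by $2\lambda$-connected clusters.

\begin{rmk}
Suppose that $\mu\in\cP$ satisfies only the defective inequality
$\Ent_\mu(u^2)\le2\lambda\int|\nabla u|^2d\mu+b\int u^2d\mu$.
Summing over labels gives $V_\lambda(\mu)\le b$, and hence $N_{2\lambda}(\mu)\le2b$.
So a defect in an LSI can be removed by passing to a mixture, at a proportional cost in information.
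\end{rmk}

\subsubsection{Complex Topology}
Let $\mu=\sum_{c=1}^Cp_c\nu_c$ with all $p_c>0$. Here the $\nu_c$ are arbitrary probability measures, and they may live on manifolds.
Let $Y^*$ be the true label, $g^*(x)$ its posterior given $X=x$, and $e_{\rm B}$ the Bayes error.
The predicted label $Y\sim g(X)$ is independent of $Y^*$ given $X$.
We write $\err(g)=\min_\sigma\Prob(\sigma(Y)\ne Y^*)$, where $\sigma$ ranges over maps from predicted labels to true labels.

\begin{thm}
\label{thm:complex}
\leavevmode
\begin{enumerate}
\item[1)] Suppose that every $\nu_c$ is $\lambda_0$-connected, that $\lambda>\lambda_0>0$, and that $g^*$ is an encoder.
If an encoder satisfies $F_\lambda(g)\ge F_\lambda(g^*)-\varepsilon$, then
\begin{equation}
\label{eq:oracle}
I(X;Y^*\mid Y)+\Big(\frac{\lambda}{\lambda_0}-1\Big)I(X;Y\mid Y^*)\le\varepsilon+\frac\lambda2S(g^*),
\end{equation}
and $\err(g)\le2e_{\rm B}+2\varepsilon+\lambda S(g^*)$.
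\item[2)] Suppose that the supports of the $\nu_c$ are at positive distance from each other, and let $\lambda_*$ be the largest of their log-Sobolev constants.
If $\lambda>\lambda_*$, then the true partition maximizes $F_\lambda$ over all encoders. Every maximizer is almost surely constant on each cluster and uses disjoint sets of labels for different clusters.
If $\lambda<\lambda_*$, then some encoder with $C+1$ labels has a larger value than the true partition.
\end{enumerate}
\end{thm}

Appendix~\ref{app:complex} contains the proof.
The first term of Eq.~\eqref{eq:oracle} measures how much $Y$ merges true clusters, and the second measures how much it splits them.
In part 2), a maximizer with exactly $C$ labels is the true partition up to a permutation.
With more labels, merging the proportional outputs yields the true partition, so $C$ need not be known.

\subsubsection{Non-Complex Topology}
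To pass from Eq.~\eqref{eq:identity} to a statement about near-maximizers, we need to know what a cluster with a small deficit looks like.
It need not be close to one Gaussian in relative entropy, because it can contain a small, distant lump.
The next theorem shows that such lumps are the only obstruction and that they are cheap to describe.

\begin{thm}
\label{thm:stability}
Let $d\ge1$, $\mu\in\cP$ and $\delta=\delta_\lambda(\mu)$.
There is a coupling of $X\sim\mu$ with a discrete random vector $Q\in\R^d$ such that
\[
H(Q)\le18\,\delta,\qquad
\E\,\KL\big(\law(X\mid Q)\,\|\,\cN(Q,\lambda I)\big)\le144\,\delta .
\]
In particular, the Gaussian mixture $\widehat\mu=\law(Q)*\cN(0,\lambda I)$ satisfies
\[
\KL(\mu\|\widehat\mu)\le144\,\delta,\qquad W_2^2(\mu,\widehat\mu)\le288\,\lambda\delta .
\]
\end{thm}

The case $\lambda=1$ is the statement that \citet{els} asked for.
The proof is in Appendix~\ref{app:stability}.
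It clusters $\mu$ at twice the scale $\lambda$, which does not increase the average deficit.
By Theorem~\ref{thm:decomp}, the clusters satisfy the Poincar\'e inequality that \citet{fil} require.
Their means are then quantized with the help of an InfoNCE bound.

\begin{rmk}
The linear dependence of $W_2^2$ on $\delta$ is optimal.
Take $\lambda=1$ and $\mu=\cN(0,s^2I)$ with $s\uparrow1$. Then $\delta\sim d(1-s)^2$.
Every mixture $\widehat\mu$ of standard Gaussians has total variance at least $d$, so $W_2^2(\mu,\widehat\mu)\ge d(1-s)^2$.
\end{rmk}

\begin{thm}
\label{thm:gauss}
Let $\mu=\sum_{c=1}^Cp_c\,\cN(m_c,\lambda I)$, with distinct means and positive masses.
\begin{enumerate}
\item[1)] The Bayes posterior $g^*$ maximizes $F_\lambda$ over all encoders.
For every maximizer $g$, each $g_y$ is a constant multiple of some $g^*_c$.
A maximizer with $C$ labels equals $g^*$ up to a permutation.
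\item[2)] If $F_\lambda(g)\ge F_\lambda(g^*)-\varepsilon$, then $(X,Y)$ can be coupled with a discrete random vector $Q$ such that $H(Q\mid Y)\le18\varepsilon$ and
\[
\KL(\mu\|\widehat\mu)+\E\,\KL\big(g(X)\,\|\,\widehat g(X)\big)\le144\,\varepsilon .
\]
Here $\widehat\mu$ is the law of $\widehat X=Q+\sqrt\lambda Z$ for an independent standard Gaussian $Z$, and $\widehat g(x)$ is the posterior of $Y$ given $\widehat X=x$.
\end{enumerate}
\end{thm}

Appendix~\ref{app:gauss} contains the proof.
By part 2), a nearly optimal encoder is nearly the posterior of a Gaussian mixture that fits the data and has essentially one center per label.
This part does not assert that the centers are near the $m_c$, which would require further assumptions.

\subsubsection{Local Maxima}
The objective is not concave in $g$. Nevertheless, one unused label is enough to leave any suboptimal point in the space of encoders.

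\begin{prop}
\label{prop:local}
Let $\mu$ be any probability measure, and let $g$ be an encoder with $F_\lambda(g)<V_\lambda(\mu)$.
There is $v\in C_b^1$ with $|v|\le1$ such that the encoders
$g^t=\big((1-tv^2)g,\ tv^2\big)$, $0\le t<1$, satisfy
$\frac{d}{dt}F_\lambda(g^t)\big|_{t=0+}>0$.
\end{prop}

Appendix~\ref{app:local} contains the proof, which follows the vertex-direction argument for mixture likelihoods \citep{lindsay}; see also \citet{haeffele}.

\section{Case Studies}
\label{sec:cases}

\subsection{Two-Rings with High-Dimensional Noise}
Take two concentric circles of radii $R$ and $R-\Delta$ in a plane of $\R^d$.
Let $\nu_1,\nu_2$ be their uniform distributions convolved with $\cN(0,s^2I)$, and give them arbitrary positive masses.
Both are $(R^2+s^2)$-connected by (K3) of Appendix~\ref{app:known}.

The gradient of the log-density of $\nu_c$ at $x$ is $(b_c(x)-x)/s^2$, where $b_c(x)$ is the posterior mean of the point on the circle.
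Hence the logit $\ell=\log(g_1^*/g_2^*)$ satisfies $|\nabla\ell|\le2R/s^2$. So $g^*$ is an encoder, and
\[
S(g^*)=\E\big[g_1^*g_2^*\,|\nabla\ell|^2\big]\le\frac{4R^2}{s^4}\,e_{\rm B}.
\]
Choosing the nearer circle is correct when the planar part of the noise has norm less than $\Delta/2$, so $e_{\rm B}\le e^{-\Delta^2/(8s^2)}$.
By Theorem~\ref{thm:complex}, for $\lambda>R^2+s^2$ every encoder with $F_\lambda(g)\ge F_\lambda(g^*)-\varepsilon$ has
\[
\err(g)\le2\varepsilon+\Big(2+\frac{4\lambda R^2}{s^4}\Big)e^{-\Delta^2/(8s^2)} .
\]
This bound does not depend on $d$, even when the typical length $s\sqrt d$ of the noise is far larger than the rings.

\subsection{Euclidean and Geodesic Transformations on a Finite Dataset}
The proof of Theorem~\ref{thm:complex} also applies to transformations of the kind used by \citet{zhang}, with no small-radius limit.
Let $X$ be uniform on a finite dataset whose true clusters are the connected components of its undirected K-NN graph.
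For a random transformation $T$ and any map $g$ from the dataset to a simplex, let $R_T(g)=\E\,\KL(g(X)\|g(T(X)))$.

\begin{prop}
\label{prop:graph}
In each of the following cases, every maximizer of $I(X;Y)-\lambda R_T(g)$ with at least $C$ labels is constant on each cluster and uses disjoint sets of labels for different clusters.
\begin{enumerate}
\item[1)] $T(x)$ is uniform on the $K$ nearest neighbors of $x$, and $\lambda$ exceeds a finite constant that depends on the graph.
\item[2)] $T(x)$ is uniform on the other points at finite geodesic distance from $x$, and $\lambda>1$.
\end{enumerate}
\end{prop}

Appendix~\ref{app:complex} contains the proof.
This gives a precise sense in which geodesic pairs provide topological invariance: the required weight no longer depends on the shapes of the clusters.

\section*{Conclusion}
The MI objective with a Fisher-information penalty minimizes the average log-Sobolev deficit of the clusters.
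With a suitable $\lambda$, it is exact for Gaussian mixtures with a common spherical covariance and for separated log-Sobolev clusters of any topology.
On every distribution in $\cP$ it yields a decomposition into $\lambda$-connected clusters, and this decomposition gives dimension-free stability of the Gaussian LSI with respect to mixtures.
Choosing $\lambda$ from data, and finding the ascent direction of Proposition~\ref{prop:local} efficiently, remain open.

\section*{Appendix}
\appendix

\section{Review of Known Results}
\label{app:known}
Besides the chain rules, convexity and data processing for $\KL$ and MI, we use the following facts. Let $\gamma_a=\cN(a,I)$.
\begin{enumerate}
\item[(K1)] The Fisher information has the representation
$J(\nu)=\sup_{v}\int(-2\operatorname{div}v-|v|^2)\,d\nu$ over $v\in C_c^\infty(\R^d;\R^d)$.
So $J$ is weakly lower semicontinuous, and $J(\int\nu\,d\pi)\le\int J\,d\pi$.

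\item[(K2)] If $J(\nu)<\infty$, then $h(\nu)\in(-\infty,\infty]$ and $\delta_\lambda(\nu)\ge0$ \citep{stam,gross,carlen}.
For $\nu\in\cP$ and any $a\in\R^d$, integration by parts gives
$\delta_1(\nu)=\frac12J(\nu\|\gamma_a)-\KL(\nu\|\gamma_a)$, where
$J(\nu\|\gamma_a)=\int|\nabla\log\frac{d\nu}{d\gamma_a}|^2d\nu$.

\item[(K3)] A $\lambda$-connected $\nu$ satisfies the Poincar\'e inequality $\operatorname{Var}_\nu(f)\le\lambda\int|\nabla f|^2d\nu$.
It has a mean $a$, and $\int e^{v\cdot(x-a)}d\nu\le e^{\lambda|v|^2/2}$ for all $v$.
The measure $\cN(0,s^2I)$ is $s^2$-connected, and the uniform measure on a circle of radius $R$ is $R^2$-connected.
By tensorization, the convolution of a $\lambda_1$-connected and a $\lambda_2$-connected measure is $(\lambda_1+\lambda_2)$-connected.
See \citet[Chapter 5]{bgl}.

\item[(K4)] Let $\nu\in\cP$ have mean $a$ and satisfy $\rho\operatorname{Var}_\nu(f)\le\int|\nabla f|^2d\nu$ for all smooth $f$, with $0<\rho<1$. Then \citep{fil}
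\[
\KL(\nu\|\gamma_a)\le\frac{c(\rho)}2J(\nu\|\gamma_a),\qquad
c(\rho)=\frac{1-\rho+\rho\log\rho}{(1-\rho)^2}.
\]

\item[(K5)] $W_2^2(\nu,\gamma_a)\le2\,\KL(\nu\|\gamma_a)$ for all $\nu$ and $a$ \citep{talagrand}.

\item[(K6)] For the uniform measure on a finite connected graph, there is a finite $c$ such that $\Ent(u^2)\le c\sum_{x\sim x'}(u(x)-u(x'))^2$ for all $u$ \citep{dsc}.
\end{enumerate}

\section{Proofs for Sections~\ref{sec:main} and~\ref{sec:cases}}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:identity}}
\label{app:identity}
Since $\delta_{\lambda/2}\ge0$, we have
\begin{equation}
\label{eq:coercive}
\delta_\lambda(\nu)\ge\frac\lambda4J(\nu)-\frac d2\log2 .
\end{equation}
So if $S(\pi)=\infty$, both sides of the first identity equal $-\infty$.

Suppose that $S(\pi)<\infty$. Then $\pi$-almost every $\nu$ lies in $\cP$.
Up to additive constants, $h(\nu)$ is bounded below by $-J(\nu)/2$ and above by $\frac12\int|x|^2d\nu$. Hence $h$ is $\pi$-integrable.
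Let $\varphi^2$ be the density of $\mu$. As $h(\mu)$ is finite, $\log\varphi^2\in L^1(\mu)$.
Integrating $\KL(\nu\|\mu)=-h(\nu)-\int\log\varphi^2d\nu$ against $\pi$ gives
$I(\pi)=h(\mu)-\int h\,d\pi$. The first identity follows.

For an encoder, $P_y\mu_y$ has density $(u_y\varphi)^2$ with $u_y\varphi\in H^1$, so $\mu_y\in\cP$.
Since $\sum_yu_y^2=1$ and $\sum_yu_y\nabla u_y=0$,
\[
\sum_yP_yJ(\mu_y)=4\sum_y\int|u_y\nabla\varphi+\varphi\nabla u_y|^2dx=J(\mu)+S(g).
\]
Thus the decomposition that gives mass $P_y$ to $\mu_y$ has the same values of $I$ and $S$ as $g$. This gives the second identity. \qed

\subsection{Proof of Theorem~\ref{thm:decomp}}
\label{app:decomp}
We prepare three lemmas.

\begin{lem}
\label{lem:split}
If $\nu$ is $\lambda$-connected, then $F_{\lambda,\nu}(g)\le0$ for every encoder.
Otherwise, $F_{\lambda,\nu}(g)>0$ for some encoder with two labels.
\end{lem}
\begin{proof}
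The first claim is the sum over $y$ of the LSI for $u_y$.
For the second, suppose that $F_{\lambda,\nu}\le0$ for all encoders with two labels.
For $u\in C_b^1$ and small $t>0$, the map $g=(tu^2,1-tu^2)$ is an encoder. It satisfies
\[
I_\nu(g)\ge t\,\Ent_\nu(u^2),\qquad S_\nu(g)=4t\int\frac{|\nabla u|^2}{1-tu^2}\,d\nu .
\]
Dividing $F_{\lambda,\nu}(g)\le0$ by $t$ and letting $t\to0$ gives the LSI for $u$.
\end{proof}

\begin{lem}
\label{lem:lsc}
The functional $\delta_\lambda$ is weakly lower semicontinuous.
\end{lem}
\begin{proof}
Let $\nu_k\to\nu$ weakly. We may assume that $\delta_\lambda(\nu_k)$ is finite and converges to a finite limit.
By Eq.~\eqref{eq:coercive}, the square roots $\varphi_k$ of the densities are bounded in $H^1$.
By Rellich's theorem and the tightness of $(\nu_k)$, a subsequence converges in $L^2$ and almost everywhere. Its limit $\varphi$ is the square root of the density of $\nu$.
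By Sobolev embedding and interpolation, it also converges in $L^q$ for some $q>2$.

Write $-t^2\log t^2=\alpha(t)-\beta(t)$, where $\alpha$ and $\beta$ are the positive and negative parts.
Fatou's lemma gives $\int\alpha(\varphi)\le\liminf\int\alpha(\varphi_k)$.
Since $\beta$ is continuous and $\beta(t)\le c_qt^q$, we have $\int\beta(\varphi_k)\to\int\beta(\varphi)$.
Hence $h(\nu)\le\liminf h(\nu_k)$ along the subsequence. The lower semicontinuity of $J$ completes the proof.
\end{proof}

\begin{lem}
\label{lem:approx}
If $\mu\in\cP$, then $F_\lambda(\pi)\le V_\lambda(\mu)$ for every decomposition $\pi$.
\end{lem}
\begin{proof}
Assume that $S(\pi)<\infty$.
Partition the space of measures into finitely many Borel cells, and replace the measures in each cell by their $\pi$-average.
By (K1), this does not increase $S$.
The supremum of the resulting information over all finite partitions is $I(\pi)$, because MI is the supremum of its values over finite quantizations.
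So we may assume that $\pi$ has finite support.

Let $\varphi^2$ be the density of $\mu$, and let $\psi_1^2,\dots,\psi_M^2$ be the densities of the components multiplied by their masses.
Then $0\le\psi_y\in H^1$ and $\sum_y\psi_y^2=\varphi^2$.
Put $u_y=\psi_y/\varphi$ on $\{\varphi>0\}$ and $u_y=0$ elsewhere, and let $w_y=\nabla\psi_y-u_y\nabla\varphi$.
We have $\sum_y\psi_y\nabla\psi_y=\varphi\nabla\varphi$, and all these gradients vanish almost everywhere on $\{\varphi=0\}$. Therefore
\begin{equation}
\label{eq:w}
\sum_yu_yw_y=0,\qquad4\sum_y\|w_y\|_{L^2}^2=S(\pi).
\end{equation}

Let $k$ be a smooth probability density supported in the unit ball. Put $k_j(x)=j^dk(jx)$ and $u_{y,j}=u_y*k_j$. We claim that
\begin{equation}
\label{eq:commutator}
\varphi\nabla u_{y,j}\to w_y\quad\text{in }L^2\text{ as }j\to\infty .
\end{equation}
This is a commutator estimate in the manner of \citet{diperna}.
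Because $\psi_y=u_y\varphi$, we have $\varphi\nabla u_{y,j}-w_y*k_j=R_j\varphi$, where, for $f\in H^1$,
\[
(R_jf)(x)=\int u_y(z)\Big[(f(x)-f(z))\nabla k_j(x-z)+\nabla f(z)\,k_j(x-z)\Big]dz .
\]
From $|u_y|\le1$ and $\|f-f(\cdot-r)\|_{L^2}\le|r|\,\|\nabla f\|_{L^2}$, we get $\|R_jf\|_{L^2}\le c\|\nabla f\|_{L^2}$ with $c$ independent of $j$.
Now let $f\in C_c^\infty$.
The bracket equals $-\nabla_z[(f(x)-f(z))k_j(x-z)]$, so it integrates to zero in $z$, and $u_y(z)$ may be replaced by $u_y(z)-u_y(x)$.
The bracket is also $O(j^d)$, and it vanishes unless $|x-z|\le1/j$ and $x$ lies in a fixed compact set.
So $R_jf\to0$ at every Lebesgue point of $u_y$, and in $L^2$ by bounded convergence.
By density, $R_j\varphi\to0$ in $L^2$. Since $w_y*k_j\to w_y$, Eq.~\eqref{eq:commutator} follows.

Jensen's inequality gives $\sum_yu_{y,j}^2\le1$.
For $\eta\in(0,1)$, define an encoder with square roots
\[
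v_y=\sqrt{1-\eta}\;u_{y,j}\quad(1\le y\le M),\qquad
v_0=\Big(1-\sum_{y\ge1}v_y^2\Big)^{1/2}\ge\sqrt\eta .
\]
As $j\to\infty$, we have $u_{y,j}\to u_y$ almost everywhere.
By Eqs.~\eqref{eq:w} and~\eqref{eq:commutator},
\[
\varphi\nabla v_0=-\frac{1-\eta}{v_0}\sum_{y\ge1}u_{y,j}\,\varphi\nabla u_{y,j}\to0\quad\text{in }L^2 .
\]
So the penalty of this encoder tends to $(1-\eta)S(\pi)$.
By bounded convergence, its information tends to $(1-\eta)I(\pi)$.
Thus $V_\lambda(\mu)\ge(1-\eta)F_\lambda(\pi)$, and we let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
1) Given $\eta>0$, choose compact sets $K_j\subset\R^d$ with $\mu(K_j^c)\le\eta4^{-j}$ for $j\ge1$.
The set $\{\nu:\nu(K_j^c)\le2^{-j}\text{ for all }j\}$ is compact. By Markov's inequality, it has mass at least $1-\eta$ under every decomposition.
So the set of decompositions is tight. It is also closed, and hence compact.
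By Lemma~\ref{lem:lsc} and $\delta_\lambda\ge0$, the map $\pi\mapsto\int\delta_\lambda\,d\pi$ is lower semicontinuous and attains its minimum.
By Proposition~\ref{prop:identity}, a minimizer maximizes $F_\lambda$, and its value is at least $V_\lambda(\mu)$.
Lemma~\ref{lem:approx} gives equality.

2) Let $\pi$ be a maximizer. The trivial decomposition has value zero, so $\int\delta_\lambda\,d\pi\le\delta_\lambda(\mu)<\infty$, and $\pi$-almost every $\nu$ lies in $\cP$.
Fix an encoder $g$.
The map $\nu\mapsto F_{\lambda,\nu}(g)$ is weakly continuous, so the set $O_g=\{\nu:F_{\lambda,\nu}(g)>0\}$ is open.
Form a new decomposition $\pi'$ by replacing each $\nu\in O_g$ with the clusters into which $g$ splits $\nu$, weighted by their masses.
Proposition~\ref{prop:identity}, applied to each such $\nu$, gives
\[
\int\delta_\lambda\,d\pi'=\int\delta_\lambda\,d\pi-\int_{O_g}F_{\lambda,\nu}(g)\,d\pi(\nu).
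\]
Optimality forces $\pi(O_g)=0$. Being open, $O_g$ does not meet the support of $\pi$.
This holds for every $g$, so Lemma~\ref{lem:split} shows that every measure in the support is $\lambda$-connected.

3) Let $\pi$ be a decomposition into $\lambda$-connected measures, and let $g$ be an encoder.
Draw $\nu\sim\pi$, then $X\sim\nu$, then $Y\sim g(X)$.
By the chain rule, data processing and Lemma~\ref{lem:split},
\[
I(X;Y)=I(\nu;Y)+\int I_\nu(g)\,d\pi
\le I(\pi)+\frac\lambda2\int S_\nu(g)\,d\pi=I(\pi)+\frac\lambda2S(g).
\]
Hence $V_\lambda\le N_\lambda$.
Next let $\pi$ maximize $F_{\lambda'}$. From $F_{\lambda'}(\pi)\ge0$ we get $S(\pi)/2\le I(\pi)/\lambda'$. By 1) and 2),
\[
V_\lambda(\mu)\ge F_\lambda(\pi)\ge\Big(1-\frac\lambda{\lambda'}\Big)I(\pi)\ge\Big(1-\frac\lambda{\lambda'}\Big)N_{\lambda'}(\mu).
\]

4) Let $\pi_y$ be a maximizing decomposition of $\mu_y$.
By Proposition~\ref{prop:identity}, the decomposition $\sum_yP_y\pi_y$ of $\mu$ has value $F_\lambda(g)+\sum_yP_yV_\lambda(\mu_y)$.
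This is at most $V_\lambda(\mu)$, so $\sum_yP_yV_\lambda(\mu_y)\le\varepsilon$.
Apply 3) to each $\mu_y$ with $\lambda'=2\lambda$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:complex} and Proposition~\ref{prop:graph}}
\label{app:complex}

\begin{proof}[Proof of Theorem~\ref{thm:complex}]
1) Lemma~\ref{lem:split} and the linearity of $S_\nu(g)$ in $\nu$ give
$I(X;Y\mid Y^*)=\sum_cp_cI_{\nu_c}(g)\le\frac{\lambda_0}2S(g)$.
Also $I(X;Y)=I(Y^*;Y)+I(X;Y\mid Y^*)$. Therefore
\begin{equation}
\label{eq:upper}
F_\lambda(g)\le I(Y^*;Y)-\Big(\frac\lambda{\lambda_0}-1\Big)I(X;Y\mid Y^*).
\end{equation}
On the other hand,
\[
F_\lambda(g^*)=I(X;Y^*)-\frac\lambda2S(g^*)=I(Y^*;Y)+I(X;Y^*\mid Y)-\frac\lambda2S(g^*).
\]
Subtracting proves Eq.~\eqref{eq:oracle}.

Let $r(y)$ be the law of $Y^*$ given $Y=y$, and let $c(x)$ maximize $g_c^*(x)$.
We use $a\le2b+2(\sqrt a-\sqrt b)^2$ and $\sum_c(\sqrt{a_c}-\sqrt{b_c})^2\le\KL(b\|a)$ to get
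\[
\err(g)=\E\big[1-\max_cr_c(Y)\big]\le\E\sum_{c\ne c(X)}r_c(Y)
\le2e_{\rm B}+2\,\E\,\KL\big(g^*(X)\|r(Y)\big).
\]
The last expectation is $I(X;Y^*\mid Y)$, and Eq.~\eqref{eq:oracle} gives the error bound.

2) Choose $\chi_c\in C_b^1$ with values in $[0,1]$ and disjoint supports, such that $\chi_c=1$ near the support of $\nu_c$.
Put $u_c^*=\sin(\frac\pi2\chi_c)$ for $c\ge2$ and $u_1^*=\cos(\frac\pi2\sum_{c\ge2}\chi_c)$.
This encoder realizes the true partition with zero penalty, so its value is $H(Y^*)$.

If $\lambda>\lambda_*$, take $\lambda_0\in(\lambda_*,\lambda)$.
By Eq.~\eqref{eq:upper}, no encoder has a value above $H(Y^*)$, and equality requires $I(X;Y\mid Y^*)=0$ and $H(Y^*\mid Y)=0$.
These are the two stated properties.
If $\lambda<\lambda_*$, Lemma~\ref{lem:split} gives a cluster $c$ and an encoder $g'=(v_1^2,v_2^2)$ with $F_{\lambda,\nu_c}(g')>0$.
Replacing $u_c^*$ by the pair $(u_c^*v_1,u_c^*v_2)$ gives the value $H(Y^*)+p_cF_{\lambda,\nu_c}(g')$.
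\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
In both cases $T$ preserves the clusters, so the true partition has value $H(Y^*)$.
If $I(X;Y\mid Y^*)\le\lambda_0R_T(g)$ for all $g$, then Eq.~\eqref{eq:upper} holds for the present objective, and the conclusion follows for $\lambda>\lambda_0$.
In case 1), a finite $\lambda_0$ exists by $\KL(z\|z')\ge\sum_y(\sqrt{z_y}-\sqrt{z_y'})^2$ and (K6), applied to each $\sqrt{g_y}$ on each component.
In case 2), let $X'$ be uniform on the cluster of $X$, with $X'=X$ allowed. Pairs with $X'=X$ contribute zero, so convexity of $\KL$ gives
\[
R_T(g)\ge\E\,\KL\big(g(X)\|g(X')\big)\ge\E\,\KL\big(g(X)\,\|\,\E[g(X')\mid Y^*]\big)=I(X;Y\mid Y^*).
\]
Thus $\lambda_0=1$ works.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}
\label{app:stability}
For a random vector $A$ in $\R^d$ with an independent copy $A'$, define
\[
U(A)=-\E_A\log\E_{A'}\,e^{-|A-A'|^2}.
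\]
This is the population InfoNCE of the pair $(A,A)$ with the symmetric critic $-|a-a'|^2$.
The next lemma bounds it by the information of a decomposition.
Its first step is a known lower bound on MI through pairwise affinities \citep{haussler,kolchinsky}, which we prove for completeness.

\begin{lem}
\label{lem:nce}
Let $\pi$ be a decomposition of $\mu$ into $2$-connected measures with $I(\pi)<\infty$.
Let $A$ be the mean of $\nu\sim\pi$. Then $U(A/4)\le I(\pi)$.
\end{lem}
\begin{proof}
Let $f_\nu(x)$ be a jointly measurable version of $d\nu/d\mu$.
Put $b(x)=\int\sqrt{f_\nu(x)}\,d\pi(\nu)$ and $\mathrm{BC}(\nu,\nu')=\int\sqrt{f_\nu f_{\nu'}}\,d\mu$.
Since $\int f_\nu(x)\,d\pi(\nu)=1$, we have $0<b\le1$ $\mu$-almost everywhere.
For $\nu\sim\pi$ and $X\sim\nu$, write
\[
-\log f_\nu(X)=\log\frac{b(X)}{\sqrt{f_\nu(X)}}+\log\frac{1}{b(X)\sqrt{f_\nu(X)}} .
\]
Given $\nu$, the first fraction has expectation $\int\mathrm{BC}(\nu,\nu')\,d\pi(\nu')\le1$. The second fraction has expectation $1$.
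So both logarithms have integrable positive parts, and Jensen's inequality gives
\[
I(\pi)\ge-\E\log\int\mathrm{BC}(\nu,\nu')\,d\pi(\nu').
\]
Let $\nu,\nu'$ be $2$-connected with means $a,a'$. By the Cauchy--Schwarz inequality and (K3), for every $v$,
\[
\mathrm{BC}(\nu,\nu')\le\Big(\int e^{v\cdot x}d\nu\int e^{-v\cdot x}d\nu'\Big)^{1/2}
\le\exp\Big(\tfrac12v\cdot(a-a')+|v|^2\Big).
\]
Taking $v=(a'-a)/4$ gives $\mathrm{BC}(\nu,\nu')\le e^{-|a-a'|^2/16}$, which proves the claim.
\end{proof}

The following lemma turns an InfoNCE value into a hard clustering with small entropy and small K-means cost.
Points far from a chosen center are handled by the usual random codebook argument.
Treating the other points separately removes the additive constant that this argument would otherwise leave.

\begin{lem}
\label{lem:quant}
If $U=U(A)<\infty$, there is a measurable map $q:\R^d\to\R^d$ with countable range such that
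$H(q(A))\le9U$ and $\E|A-q(A)|^2\le9U$.
\end{lem}
\begin{proof}
If $U=0$, then $A$ is almost surely constant. So assume that $U>0$.
Let $L(a)=-\log\E\,e^{-|a-A'|^2}\ge0$, so that $\E L(A)=U$, and let $\kappa=(1-e^{-1})^{-1}<1.6$.

\emph{The center.}
Choose $a_0$ with $L(a_0)\le U$. Since $\min\{1,t\}\le\kappa(1-e^{-t})$ for $t\ge0$,
\begin{equation}
\label{eq:center}
\E\min\{1,|A-a_0|^2\}\le\kappa\big(1-e^{-L(a_0)}\big)\le\kappa U .
\end{equation}
In particular, $\Prob(|A-a_0|>1)\le\kappa U$. Define the set of far points
\[
B=\big\{a:|a-a_0|>1+\sqrt{L(a)+1}\big\},
\]
so that $\Prob(A\in B)\le\kappa U$.
If $a\in B$ and $|A'-a_0|\le1$, then $|a-A'|^2>L(a)+1$.
Hence $e^{-L(a)}\le\kappa U+e^{-L(a)-1}$, which rearranges to
\begin{equation}
\label{eq:far}
\log(1/U)\le L(a)+2\log\kappa\qquad(a\in B).
\end{equation}

\emph{The codebook.}
For every $a$, we have $e^{-L(a)}\le\Prob(|a-A'|^2\le L(a)+1)+e^{-L(a)-1}$.
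So this probability is at least $e^{-L(a)}/\kappa$.
Draw $a_1,a_2,\dots$ independently from the law of $A$.
For $a\in B$, let $j(a)$ be the first $j\ge1$ with $|a-a_j|^2\le L(a)+1$.
This index is geometric with mean at most $\kappa e^{L(a)}$, so its expected logarithm is at most $L(a)+\log\kappa$.
By Fubini's theorem, we can fix a codebook for which
\begin{equation}
\label{eq:codebook}
\E\big[\mathbf 1_B(A)\log j(A)\big]\le\E\big[\mathbf 1_B(A)(L(A)+\log\kappa)\big]<\infty .
\end{equation}
Set $j(a)=0$ outside $B$, and also on the null set where no index exists. Let $q(a)=a_{j(a)}$.

\emph{Distortion.}
Almost surely, $|A-q(A)|^2\le L(A)+1$ when $A\in B$.
Outside $B$, we have $|a-a_0|^2\le2L(a)+4$.
Considering the cases $|A-a_0|\le1$ and $|A-a_0|>1$ separately gives
\[
|A-q(A)|^2\le2L(A)+4\min\{1,|A-a_0|^2\}.
\]
By Eq.~\eqref{eq:center}, the expectation is at most $(2+4\kappa)U\le9U$.

\emph{Entropy.}
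The weights $\omega_0=\frac1{1+U}$ and $\omega_j=\frac{U}{(1+U)j(j+1)}$ for $j\ge1$ sum to one.
Using $j(j+1)\le2j^2$ and Eqs.~\eqref{eq:far} and~\eqref{eq:codebook},
\begin{align*}
H(q(A))\le\E\log\frac1{\omega_{j(A)}}
&\le\log(1+U)+\E\Big[\mathbf 1_B(A)\Big(\log\frac1U+\log2+2\log j(A)\Big)\Big]\\
&\le U+\E\big[\mathbf 1_B(A)\big(3L(A)+\log(2\kappa^4)\big)\big]\\
&\le\big(4+\kappa\log(2\kappa^4)\big)U\le9U .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Since $\delta_\lambda(\law(X))=\delta_1(\law(X/\sqrt\lambda))$, we may assume that $\lambda=1$.
Let $\pi$ be a decomposition that maximizes $F_2$.
Draw $\nu\sim\pi$ and $X\sim\nu$, and let $A$ be the mean of $\nu$.
Almost surely $\nu\in\cP$, and $\nu$ is $2$-connected by Theorem~\ref{thm:decomp}.

From $F_2(\pi)\ge0$ we get $S(\pi)\le I(\pi)$, so $F_1(\pi)\ge I(\pi)/2$.
Proposition~\ref{prop:identity} with $\lambda=1$ then gives
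\begin{equation}
\label{eq:budget}
\E\,\delta_1(\nu)+\tfrac12I(\pi)\le\delta .
\end{equation}
By (K3), we can apply (K4) with $\rho=1/2$, for which $c(\rho)=2(1-\log2)<2/3$. Together with (K2), this yields
\begin{equation}
\label{eq:fil}
\delta_1(\nu)=\tfrac12J(\nu\|\gamma_A)-\KL(\nu\|\gamma_A)\ge\tfrac12\KL(\nu\|\gamma_A).
\end{equation}

Apply Lemma~\ref{lem:quant} to $A/4$, and put $Q=4q(A/4)$. By Lemma~\ref{lem:nce} and Eq.~\eqref{eq:budget},
\[
H(Q)\le9I(\pi)\le18\delta,\qquad\E|A-Q|^2\le144\,I(\pi).
\]
Because $A$ is the mean of $\nu$, we have $\KL(\nu\|\gamma_Q)=\KL(\nu\|\gamma_A)+\frac12|A-Q|^2$.
Since $Q$ is a function of $\nu$, the law of $X$ given $Q$ is the conditional average of $\nu$.
Convexity of $\KL$ and Eqs.~\eqref{eq:fil} and~\eqref{eq:budget} give
\[
\E\,\KL\big(\law(X\mid Q)\|\gamma_Q\big)\le\E\,\KL(\nu\|\gamma_Q)
\le2\,\E\,\delta_1(\nu)+72\,I(\pi)\le144\,\delta .
\]
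The bound on $\KL(\mu\|\widehat\mu)$ follows from the joint convexity of $\KL$.
The bound on $W_2^2$ follows by applying (K5) for each value of $Q$ and mixing the couplings.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}
The posterior $g^*$ is a softmax of affine functions, so it is an encoder. Its clusters have zero deficit.
By Proposition~\ref{prop:identity}, every encoder satisfies
\[
F_\lambda(g^*)-F_\lambda(g)=\sum_yP_y\,\delta_\lambda(\mu_y)\ge0 .
\]
So $g^*$ is a maximizer.

Suppose that this difference is at most $\varepsilon$.
Given $Y=y$, construct $Q$ by applying Theorem~\ref{thm:stability} to $\mu_y$. Then $H(Q\mid Y)\le18\varepsilon$, and
\[
\KL\big(\law(X,Y,Q)\,\|\,\law(\widehat X,Y,Q)\big)
=\E\,\KL\big(\law(X\mid Y,Q)\,\|\,\cN(Q,\lambda I)\big)\le144\,\varepsilon .
\]
Dropping $Q$ by data processing, and then applying the chain rule, proves 2).

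If $g$ is a maximizer, take $\varepsilon=0$.
Then $Q=a_Y$ for some vectors $a_y$, and $\mu_y=\cN(a_y,\lambda I)$.
Convolution with a Gaussian is injective on probability measures, so $a_Y$ takes the value $m_c$ with probability $p_c$.
Thus each used label $y$ has $a_y=m_c$ for some $c$, and Bayes' rule gives $g_y=(P_y/p_c)\,g_c^*$.
Every $c$ needs at least one label. With $C$ labels the correspondence is therefore a bijection, and all the multiples equal one. \qed

\subsection{Proof of Proposition~\ref{prop:local}}
\label{app:local}
Let $\Phi(u)=\Ent_\mu(u^2)-2\lambda\int|\nabla u|^2d\mu$, so that $F_\lambda(g)=\sum_y\Phi(u_y)$.
For $v\in C_b^1$ with $|v|\le1$,
\[
F_\lambda(g^t)=t\,\Phi(v)+\sum_y\Phi\big(\sqrt{1-tv^2}\,u_y\big).
\]
Since $\sum_yu_y\nabla u_y=0$, we have
$\sum_y|\nabla(\sqrt{1-tv^2}\,u_y)|^2=(1-tv^2)\sum_y|\nabla u_y|^2+O(t^2)$, uniformly in $x$.
Differentiating at $t=0$ gives
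\[
\frac d{dt}F_\lambda(g^t)\Big|_{t=0+}=\Phi(v)-\int v^2\,\Lambda\,d\mu,\qquad
\Lambda=\sum_{y:P_y>0}g_y\log\frac{g_y}{P_y}-2\lambda\sum_y|\nabla u_y|^2 .
\]
Note that $\int\Lambda\,d\mu=F_\lambda(g)$.
Choose an encoder $g'=(v_1^2,\dots,v_{M'}^2)$ with $F_\lambda(g')>F_\lambda(g)$.
Because $\sum_zv_z^2=1$, the derivatives for $v=v_1,\dots,v_{M'}$ sum to $F_\lambda(g')-F_\lambda(g)>0$.
At least one of them is positive. \qed

\end{document}
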